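# Translating Countable Extensive Form Games and Their Sequential Equilibria to Open Games with Agency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capucci, Ghani, Ledent and Nordvall Forsberg translated finite extensive form games without chance into open games with agency, preserving pure Nash equilibria. We extend their theorem to all countable trees with chance moves, behavioural strategies and bounded Borel payoffs. One arena, reparametrised in different ways, yields the Nash equilibria, the subgame-perfect equilibria and, under perfect recall, the sequential equilibria. The arena computes with infinitesimals whose orders lie in a non-trivial ordered abelian group. We show that all sequential equilibria of all such games are obtained exactly when this group contains every countable ordered abelian group. For any other group, including the reals, there is a three-player game with continuous payoffs which has a sequential equilibrium although its translation has no equilibrium.

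## 1 Introduction

A Nash equilibrium only asks players to behave sensibly in situations that actually arise. Elsewhere their strategies may contain threats that nobody would carry out. *Subgame perfection* removes some of these threats by demanding an equilibrium in every subgame. Games with hidden information have few subgames, and there the standard solution concept is the *sequential equilibrium* of Kreps and Wilson [14]. It asks players to be optimal at every information set, with beliefs that explain unexpected events by rare, independent mistakes.

Open games [7] describe a game by assembling it from small components. Capucci, Ghani, Ledent and Nordvall Forsberg [2] introduced *open games with agency*, and proved that every finite extensive form game without chance becomes such a game with the same pure Nash equilibria. They left infinite trees, subgame perfection and sequential equilibria as open problems. Other kinds of open games cover parts of this ground: subgame perfection in pure strategies [12], infinite repetition [8], and chance with Bayesian Nash equilibria [1]. To our knowledge, none of them gives a translation preserving sequential equilibria.

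One obstacle is that beliefs are defined by limits of strategy profiles of the whole game. In finite games these limits can be eliminated by giving each move a monomial $c\epsilon^\gamma$, with integer or real $\gamma$. This goes back to [14] and was developed by Perea, Jansen and Peters [16], Streufert [17, 18] and Dilmé [4]; Halpern [11] uses nonstandard probabilities instead. We borrow the monomials, but find that real exponents are not enough for infinite trees. Our contributions are the following.

- We translate every countable game with bounded Borel payoffs into an arena from which its behavioural Nash and subgame-perfect equilibria can be read off (Theorem 9). Depth, branching and information sets may all be infinite. The theorem of [2] is the finite, deterministic Nash case.
- Under perfect recall, the same arena yields exactly the sequential equilibria, provided the group of exponents is *universal*, meaning that it contains every countable ordered abelian group (Theorem 12). If payoffs are lower semicontinuous, each information set can be given its own selection function (Proposition 13).
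- Universality is necessary, even if we only want one equilibrium. For each countable ordered abelian group $G$ we build a three-player game, with finite information sets and continuous payoffs, whose sequential equilibria all require a copy of $G$ among the exponents (Theorems 16 and 17). For two players, rational exponents suffice (Proposition 19).

**Outline of the paper.** Section 2 defines countable games and Section 3 recalls open games with agency. Section 4 introduces the components used by the translation, which is given in Section 5. Section 6 determines the groups for which it is complete, and Section 7 concludes.

**Notation.** Countable sets may be finite. We write $\Delta M$ for the probability distributions on a countable set $M$, and $\Delta^+M$ for those with full support. The family $\sigma[p\leftarrow\tau]$ is $\sigma$ with its $p$-component replaced by $\tau$. Ordered groups are abelian and totally ordered, and their embeddings preserve the order. Composition is written from left to right with a semicolon.

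## 2 Extensive form games

**Countable trees.** Fix a set $P$ of players, a set $I$ of labels for information sets, a map $\mathsf{belongs}:I\to P$, and a non-empty countable set $M_i$ of moves for each $i\in I$. We add chance nodes to the data type of [2] and read it coinductively:

$$\mathsf{codata}\ \ \mathsf{Tree}=\mathsf{Leaf}\ \mid\ \mathsf{Chance}\ M\ (\pi:\Delta^+M)\ (M\to\mathsf{Tree})\ \mid\ \mathsf{Node}\ (i:I)\ (M_i\to\mathsf{Tree}).$$

The nodes of a tree are finite sequences of moves and form a countable set $H$. We discard unused labels, identify each $i\in I$ with its set of nodes, and put $I_p=\mathsf{belongs}^{-1}(p)$. A *path* is a maximal branch, finite or infinite. The sets of paths through a given node generate a topology on paths.

**Definition 1.** A *game* $T$ is a tree together with a bounded Borel function $u_p$ from paths to $\mathbb R$ for each $p\in P$.

A (behavioural) *strategy* of $p$ is an element of $\prod_{i\in I_p}\Delta M_i$, and a *profile* $\sigma$ consists of a strategy for each player. We write $\rho^\sigma(h)$ for the probability of reaching $h$, and $V^\sigma(h)\in\mathbb R^P$ for the expected payoffs when play starts at $h$.

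**Definition 2.** Let $K\subseteq H$. A profile $\sigma$ is a *$K$-equilibrium* if $V_p^\sigma(h)\ge V_p^{\sigma[p\leftarrow\tau]}(h)$ for all $h\in K$, all players $p$ and all strategies $\tau$ of $p$.

*Nash equilibria* are the case where $K$ contains only the root. *Subgame-perfect equilibria* are the case where $K$ consists of the roots of subgames, that is, of subtrees which contain every information set they meet.

**Sequential equilibria.** The *record* of $p$ at a node is the list of pairs $(i,m)$, with $i\in I_p$, played on the way to it. A game has *perfect recall* if, for all $p$ and $i\in I_p$, the record of $p$ is the same at all nodes of $i$. Then no path meets an information set twice, so $\sum_{h\in i}\rho^\sigma(h)\le1$. When this sum is positive, normalising $\rho^\sigma$ on $i$ gives the *Bayesian belief* of $\sigma$ at $i$.

**Definition 3.** Let $T$ have perfect recall. An *assessment* $(\sigma,\mu)$ is a profile together with a belief $\mu_i\in\Delta(i)$ for each $i\in I$.

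- It is *consistent* if it is the pointwise limit of a sequence of full-support profiles with their Bayesian beliefs.
- It is *sequentially rational* if, for all $p$, all $i\in I_p$ and all strategies $\tau$ of $p$,
$$\sum_{h\in i}\mu_i(h)V_p^\sigma(h)\ \ge\ \sum_{h\in i}\mu_i(h)V_p^{\sigma[p\leftarrow\tau]}(h).$$

A *sequential equilibrium* is an assessment with both properties.

This is the definition of [14], read on a countable tree; see [6] for infinite horizons. Uncountable sets of moves need other definitions [9, 15], and we do not consider them.

## 3 Open games with agency

**Lenses and arenas.** The definitions in this section come from [2]. A *lens* $(X,S)\to(Y,R)$ consists of maps $\mathsf{get}:X\to Y$ and $\mathsf{put}:X\times R\to S$. The composite $L;L'$ composes the "get" maps and has "put" map $(x,r)\mapsto\mathsf{put}_L(x,\mathsf{put}_{L'}(\mathsf{get}_L\,x,r))$. The tensor product $\bigotimes$ of any family of lenses acts componentwise.

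An *arena* from $(X,S)$ to $(Y,R)$ with parameters $(\Omega,\mho)$ is a lens $(\Omega\times X,\mho\times S)\to(Y,R)$. Its two maps are called $\mathsf{play}$ and $\mathsf{coplay}$. Elements of $\Omega$ are strategy profiles and elements of $\mho$ are rewards. Arenas compose in sequence and in parallel, and in both cases their parameters multiply. A lens $\ell:(\Omega',\mho')\to(\Omega,\mho)$ *reparametrises* an arena $\mathcal A$ to $\ell^*\mathcal A=(\ell\otimes\mathrm{id});\mathcal A$. A *context* is a state $x\in X$ with a costate $k:Y\to R$. It closes the arena to a function $x;\mathcal A;k:\Omega\to\mho$.

**Selection functions.** A *selection function* on $(\Omega,\mho)$ is a map $\varepsilon:(\Omega\to\mho)\to\mathcal P\Omega$. The *Nash product* of selection functions $\varepsilon_p$ on $(\Omega_p,\mho_p)$ is

$$(\boxtimes_p\,\varepsilon_p)(f)=\{\omega\mid\omega_p\in\varepsilon_p(\lambda\omega'_p.\,f(\omega[p\leftarrow\omega'_p])_p)\text{ for all }p\}.$$

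We only use $\operatorname{argmax}f=\{\omega\mid f(\omega)\ge f(\omega')\text{ for all }\omega'\}$. Rewards will be families of reals, compared pointwise, or an undefined value $\bot$. Every comparison involving $\bot$ is false.

**Definition 4.** An *open game with agency* is an arena $\mathcal A$ with a selection function $\varepsilon$ on its parameters. Its *equilibria* in the context $(x,k)$ are the elements of $\varepsilon(x;\mathcal A;k)$.

To go beyond Nash equilibria, it is not enough to give the players of [2] different selection functions.

**Example 5.** Player 1 either stays out, with payoffs $(1,0)$, or enters. After entry, player 2 chooses $\ell$, with payoffs $(0,t)$, or $r$, with payoffs $(0,0)$. The profile $(\text{out},\ell)$ is subgame-perfect for $t=1$ but not for $t=-1$. The arena of [2] rewards each player with their payoff on the path played. At this profile, neither player's reward, as a function of their own strategy, depends on $t$. Hence no fixed Nash product on that arena separates the two cases.

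## 4 Weights and weighted decisions

Example 5 suggests an arena which visits all branches, keeping track of how unlikely each one is.

**Ordered groups.** We need two classical facts.

**Lemma 6.** *Let $X$ be a finite subset of an ordered group. There is a homomorphism $\varphi$ from the subgroup generated by $X$ to $\mathbb Z$ such that $\varphi(x)$ has the sign of $x$ for every $x\in X$.*

*Proof.* The subgroup is finitely generated and torsion-free, so it is some $\mathbb Z^r$. No non-trivial combination of the positive elements of $X\cup-X$ with non-negative rational coefficients vanishes. By Gordan's theorem of the alternative over $\mathbb Q$, some rational linear form is positive on all of them. Clear its denominators. ∎

Call an ordered group *universal* if every countable ordered group embeds in it. Let $\Lambda$ be the group of finitely supported functions $\mathbb Q\to\mathbb R$. A non-zero function is positive if its value at its *leading index*, the least point of its support, is positive.

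**Lemma 7.** *The group $\Lambda$ is universal.*

*Proof.* By Hahn's theorem [10], an ordered group $G$ embeds in the space of functions $C\to\mathbb R$ with well-ordered support, ordered in the same way, where $C$ is the chain of Archimedean classes of $G$. If $G$ is countable then so is $C$, and we may assume $C\subseteq\mathbb Q$.

The real span of $G$ has a countable basis, which we put in echelon form (compare [5]). As long as the $n$-th vector shares its leading index with an earlier one, cancel that entry. Each step raises the leading index, so at most $n-1$ steps are needed. Then scale the leading entry to $1$. The leading indices are now distinct, so sending each basis vector to the indicator function of its leading index defines a linear order embedding into $\Lambda$. ∎

**Weights.** From now on $\Gamma$ is a non-trivial ordered group with a chosen $\gamma_0>0$. The group of *weights* is $W=\mathbb R_{>0}\times\Gamma$. We write its elements as monomials $w=c\epsilon^\gamma$, with $\operatorname{coef}w=c$ and $\operatorname{ord}w=\gamma$, and multiply them accordingly. For $\gamma\ge0$, the *standard part* $\operatorname{st}w$ is $c$ if $\gamma=0$ and $0$ otherwise.

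Let $\mathcal DM$ be the set of maps $d:M\to W$ with non-negative orders such that $\operatorname{st}d\in\Delta M$. The map $\operatorname{st}:\mathcal DM\to\Delta M$ has a section $\mathsf{lift}$, which turns a probability $q>0$ into $q\epsilon^0$ and $0$ into $\epsilon^{\gamma_0}$.

We *condition* a countable family $y$ of weights by keeping its members of least order and normalising their coefficients. This gives a probability distribution $\mathsf{cond}\,y$ on the index set. It is undefined if there is no least order, or if the coefficients kept have infinite sum. Multiplying the whole family by one weight affects neither $\mathsf{cond}\,y$ nor whether it is defined.

**Weighted decisions.** The arena $\mathsf{Dec}_M$ goes from $(W,1)$ to $(W\times W^M,\mathbb R^P)$, has parameters $(\mathcal DM,\,W\times\mathbb R^P)$, and is given by

$$\mathsf{play}\ d\ w=(w,\ \lambda m.\,w\cdot d(m)),\qquad\mathsf{coplay}\ d\ w\ r=(w,r).$$

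Thus a decision passes a weight to each of its branches, and reports its own weight and value as the reward. For leaves we use the arena $\mathsf{End}$ from $(W,1)$ to $(W,\mathbb R^P)$ with parameters $(1,\,W\times\mathbb R^P)$, where $\mathsf{play}\ w=w$ and $\mathsf{coplay}\ w\ r=(w,r)$. For chance we use $\mathsf{Dec}_M^\pi$, the reparametrisation of $\mathsf{Dec}_M$ which fixes $d=\mathsf{lift}\,\pi$ and keeps the reward.

## 5 The translation from countable games to open games

**The arena.** A tree becomes an arena from $(W,1)$ to $(W^H,(\mathbb R^P)^H)$. Its strategy profiles choose an element of $\mathcal DM_i$ at each node labelled $i$, and its set of rewards is $(W\times\mathbb R^P)^H$. We follow the scheme of [2], with parallel composition in place of external choice:

$$\begin{aligned}
\mathsf{toArena}\ \mathsf{Leaf}&=\mathsf{End}\\
\mathsf{toArena}\,(\mathsf{Chance}\ M\ \pi\ f)&=\mathsf{Dec}^\pi_M\,;\big(\mathrm{id}_{(W,\mathbb R^P)}\otimes\textstyle\bigotimes_m\mathsf{toArena}\,(f\,m)\big)\\
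\mathsf{toArena}\,(\mathsf{Node}\ i\ f)&=\mathsf{Dec}_{M_i}\,;\big(\mathrm{id}_{(W,\mathbb R^P)}\otimes\textstyle\bigotimes_m\mathsf{toArena}\,(f\,m)\big).
\end{aligned}$$

The types match because $H$ consists of the root and the nodes of the subtrees.

**Lemma 8.** *These equations have a unique solution. The $h$-component $y(h)$ of $\mathsf{play}\ d\ w$ is $w$ times the weights of the moves leading to $h$, and $\mathsf{coplay}\ d\ w\ r=(y(h),r(h))_{h\in H}$.*

*Proof.* The equations say that the root components are $w$ and $(w,r(\text{root}))$. They also say that the components at a node of the $m$-th subtree are computed by that subtree's arena, with $w$ multiplied by the weight of $m$. The stated maps satisfy both conditions. By induction on the length of $h$, simultaneously for all trees, no others do. ∎

Let $\mathcal A_T=\mathsf{clone}^*(\mathsf{toArena}\ T)$, where the lens $\mathsf{clone}$ copies $\omega_i\in\mathcal DM_i$ to all nodes of $i$ and leaves rewards alone. We call $\omega\in\prod_i\mathcal DM_i$ a *weighted profile*, and write $w^\omega(h)$ for the product of the weights of the moves leading to $h$, chance moves included.

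Payoffs enter through a costate $k_T:W^H\to(\mathbb R^P)^H$. Suppose that at every internal node $h$, with set of moves $M$, the family $(y(hm)/y(h))_m$ lies in $\mathcal DM$. Its standard part gives transition probabilities, and $k_T(y)$ lists the resulting expected payoffs from each node. On other arguments, which never occur, let $k_T$ be zero. We always use the context $(1,k_T)$. By Lemma 8,

$$(1;\mathcal A_T;k_T)(\omega)=\big(w^\omega(h),\,V^{\operatorname{st}\omega}(h)\big)_{h\in H}.\tag{1}$$

**Nash and subgame-perfect equilibria.** For $K\subseteq H$, let $\mathsf{at}_K$ be the lens whose "get" applies $\mathsf{lift}$ to a profile, and whose "put" turns $(y(h),r(h))_h$ into the reward $(r(h)_p)_{h\in K}$ for each player $p$.

**Theorem 9.** *For every game $T$ and every $K\subseteq H$, the equilibria of the open game $(\mathsf{at}_K^*\mathcal A_T,\ \boxtimes_p\operatorname{argmax})$ are exactly the $K$-equilibria of $T$. In particular this holds for Nash and for subgame-perfect equilibria.*

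*Proof.* By (1), the reward of $p$ at $\sigma$ is $(V_p^\sigma(h))_{h\in K}$. Unfolding the Nash product gives Definition 2. ∎

The same proof applies if all strategies are restricted to be pure. If moreover there are no chance nodes, each $V^\sigma(h)$ is the payoff of a single path, so $\mathbb R$ may be replaced by any preordered set. For finite $T$ and $K=\{\text{root}\}$ the closed arena is then that of [2], and we recover their theorem.

**Sequential equilibria.** For the rest of this section, $T$ has perfect recall. A weighted profile $\omega$ is *admissible* if $\mu_i^\omega=\mathsf{cond}(w^\omega|_i)$ is defined for all $i$. This is automatic when information sets are finite. The *assessment of $\omega$* is then $(\operatorname{st}\omega,\mu^\omega)$.

Let $\mathsf{bayes}$ be the lens whose "get" is the identity on weighted profiles, and whose "put" gives player $p$ the reward

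$$\Big(\sum_{h\in i}\mathsf{cond}(y|_i)(h)\cdot r(h)_p\Big)_{i\in I_p}.\tag{2}$$

The reward is $\bot$ if one of these distributions is undefined or one of the series is not absolutely convergent. We define

$$\mathcal G_T^\Gamma=(\mathsf{bayes}^*\mathcal A_T,\ \boxtimes_p\operatorname{argmax}).$$

Nothing in this open game tests consistency. The next two lemmas, which extend the results on finite games cited in the introduction, show that no test is needed.

**Lemma 10.** *For every $\Gamma$, the assessment $(\sigma,\mu)$ of an admissible weighted profile $\omega$ is consistent.*

*Proof.* As $I$ is countable, it suffices to fix a finite $J\subseteq I$ and find full-support profiles whose distributions and Bayesian beliefs at each $i\in J$ approach $\sigma_i$ and $\mu_i$ in $\ell^1$.

Call $(i,m)$ a *tremble* if $\operatorname{ord}\omega_i(m)>0$. For a finite set $F$ of trembles, let $H_F$ be the set of nodes reached using no trembles outside $F$. Every node lies in some $H_F$. So we can choose $F$ such that, for each $i\in J$, the conditional distribution $\mu_i(\cdot\mid H_F)$ is defined and as close to $\mu_i$ as we like.

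Let $O\subseteq\Gamma$ be the finite set of sums of orders over subsets of $F$. Lemma 6, applied to $O-O$, gives a homomorphism $\varphi$ which is strictly increasing on $O$. For small $t\in(0,1)$, define a profile $\sigma^t$ as follows.

- A tremble in $F$ of weight $c\epsilon^\gamma$ has probability $c\,t^{\varphi(\gamma)}$.
- Other trembles have probability $0$.
- Each remaining move $m$ at $i$ has probability $\kappa_i(t)\sigma_i(m)$, with $\kappa_i(t)\le1$ chosen to make the total $1$.

All but finitely many $\kappa_i$ are constantly $1$, so $\kappa(t)=\prod_i\kappa_i(t)\to1$ as $t\to0$. Also $\sigma_i^t\to\sigma_i$.

Nodes outside $H_F$ are not reached under $\sigma^t$. Let $h\in H_F$ and write $w^\omega(h)=c_h\epsilon^{\gamma_h}$. No path meets an information set twice, so $\gamma_h\in O$ and

$$\kappa(t)\,c_h\,t^{\varphi(\gamma_h)}\ \le\ \rho^{\sigma^t}(h)\ \le\ c_h\,t^{\varphi(\gamma_h)}.\tag{3}$$

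Fix $i\in J$. The probabilities of its nodes sum to at most $1$, and $O$ is finite. The left inequality, for any one small $t$, therefore gives $\sum_{h\in i\cap H_F}c_h<\infty$. The least order $\gamma$ on $i$ is attained in $H_F$, because $\mu_i(H_F)>0$. Dividing (3) by $t^{\varphi(\gamma)}$ and using dominated convergence, we see that the Bayesian belief of $\sigma^t$ at $i$ tends to $\mu_i(\cdot\mid H_F)$ in $\ell^1$.

Finally fix a small $t$. At the $n$-th information set, $n\ge1$, mix $\sigma^t$ with a full-support distribution, giving the latter probability $\eta2^{-n}$. Each information set is met at most once, so the old and new random paths can be coupled to agree with probability at least $1-\eta$. Every $i\in J$ has positive probability under $\sigma^t$. Hence, as $\eta\to0$, the new distributions and Bayesian beliefs on $J$ tend to those of $\sigma^t$. ∎

**Lemma 11.** *If $\Gamma$ is universal, every consistent assessment $(\sigma,\mu)$ is the assessment of an admissible weighted profile.*

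*Proof.* Let the sequence $\sigma^n$ witness consistency. Let $E$ be the rational vector space with basis the pairs $(i,m)$, and define $\mathbb Q$-linear maps $L_n:E\to\mathbb R$ by $L_n(i,m)=-\log\sigma_i^n(m)$. Since $E$ is countable, we may pass to a subsequence along which $L_n(\xi)$ converges in $[-\infty,\infty]$ for every $\xi\in E$.

The vectors with finite limit form a subspace $E_0$. The limit is linear on $E_0$, and we extend it to a $\mathbb Q$-linear map $L:E\to\mathbb R$. Declaring a class $[\xi]$ positive when $L_n(\xi)\to+\infty$ makes $E/E_0$ a countable ordered group. Choose an embedding $\iota:E/E_0\to\Gamma$ and put

$$\omega_i(m)=\exp(-L(i,m))\ \epsilon^{\iota[(i,m)]}.$$

This is $\sigma_i(m)\epsilon^0$ if $\sigma_i(m)>0$, and it has positive order otherwise. So $\omega$ is a weighted profile with standard part $\sigma$.

For a node $h$, let $\xi_h\in E$ be the sum of the players' moves leading to it, and $\pi_h$ the product of the chance probabilities. Then

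$$\rho^{\sigma^n}(h)=\pi_h\exp(-L_n(\xi_h)),\qquad w^\omega(h)=\pi_h\exp(-L(\xi_h))\,\epsilon^{\iota[\xi_h]}.$$

Fix $i$ and $h_0\in i$ with $\mu_i(h_0)>0$. For $h\in i$, the ratio $\rho^{\sigma^n}(h)/\rho^{\sigma^n}(h_0)$ tends to $\mu_i(h)/\mu_i(h_0)$. If $\mu_i(h)=0$, then $L_n(\xi_h-\xi_{h_0})\to+\infty$, so $w^\omega(h)$ has larger order than $w^\omega(h_0)$. If $\mu_i(h)>0$, then $\xi_h-\xi_{h_0}\in E_0$, so the orders agree and the coefficients have ratio $\mu_i(h)/\mu_i(h_0)$. Thus $\mathsf{cond}(w^\omega|_i)$ is defined and equals $\mu_i$. ∎

**Theorem 12.** *Let $T$ be a game with perfect recall. A weighted profile is an equilibrium of $\mathcal G_T^\Gamma$ if and only if it is admissible and its assessment is a sequential equilibrium. If $\Gamma$ is universal, for instance $\Gamma=\Lambda$, the assessments of the equilibria of $\mathcal G_T^\Gamma$ are exactly the sequential equilibria of $T$.*

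*Proof.* Let $i\in I_p$. By perfect recall, the moves of $p$ contribute the same factor to $w^\omega(h)$ for all $h\in i$. So changing $\omega_p$ affects neither $\mu_i^\omega$ nor whether it is defined. Moreover, every strategy of $p$ is the standard part of some $\omega_p'$.

By (1) and (2), player $p$ therefore selects $\omega_p$ exactly when, for each $i\in I_p$, the belief $\mu_i^\omega$ is defined and the inequality of Definition 3 holds at $i$ for all $\tau$. Hence the equilibria are the admissible weighted profiles with sequentially rational assessment. Lemma 10 now gives the first claim, and Lemma 11 the second. ∎

**Regrouping information sets.** In [2], selection functions are attached only after decisions have been grouped into players, since regrouping changes the equilibria. Here it often does not. Let $Q$ be a partition of $I$ in which each block lies within some $I_p$. We treat the blocks as players by giving each its own components of (2), and using the selection function $\boxtimes_{q\in Q}\operatorname{argmax}$. The following is a form of the one-shot deviation principle of [13].

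**Proposition 13.** *If $T$ has perfect recall and every $u_p$ is lower semicontinuous, these open games have the same equilibria as $\mathcal G_T^\Gamma$ for every $Q$.*

*Proof.* Refining $Q$ only removes deviations, and admissibility is always required. So let $\omega$ be an equilibrium for the partition into singletons, with assessment $(\sigma,\mu)$. We prove sequential rationality.

Fix $i\in I_p$ and a strategy $\tau$ of $p$. The *depth* of $j\in I_p$ is the length of $p$'s record at $j$; let $d$ be the depth of $i$. Let $\tau^n$ follow $\tau$ at depths below $n$ and $\sigma$ elsewhere. Write $U(\tau')$ for the expected payoff of $p$ when play starts from $\mu_i$ and follows $\sigma[p\leftarrow\tau']$, and $\alpha(h)$ for the probability that this play visits $h$ when $\tau'=\tau$. Then $U(\tau^d)=U(\sigma_p)$, and for $n\ge d$,

$$U(\tau^{n+1})-U(\tau^n)=\sum_{j\in I_p\text{ of depth }n}\ \sum_{h\in j}\alpha(h)\big(V_p^{\sigma[j\leftarrow\tau_j]}(h)-V_p^\sigma(h)\big).\tag{4}$$

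We claim that each $\alpha|_j$ is a multiple of $\mu_j$. Suppose it is not zero. By perfect recall, every $h\in j$ then has a unique prefix in $i$. Put $\omega'=\omega[p\leftarrow\mathsf{lift}\,\tau]$, which has the same beliefs as $\omega$ at $i$ and $j$, and let $\gamma$ be the least order of $w^{\omega'}$ on $i$. All orders of $w^{\omega'}$ on $j$ are at least $\gamma$. Moreover $\alpha(h)$ is a fixed multiple of $\operatorname{coef}w^{\omega'}(h)$ if the order is $\gamma$, and is zero otherwise. This proves the claim.

Since no single information set has a profitable deviation, (4) is at most $0$. The random paths for $\tau^n$ can be coupled with that for $\tau$ so as to agree with it for at least $n-d$ moves, and they then converge to it. Lower semicontinuity and Fatou's lemma give $U(\tau)\le\liminf_nU(\tau^n)\le U(\sigma_p)$. ∎

## 6 The groups for which the translation is complete

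Lemma 11 uses a very large group. We now show that this cannot be avoided. Call a game *tame* if it has three players, each of whom moves at most once on any path, at most two branches at each node, finite information sets, and continuous payoffs. Tame games have perfect recall.

**Games from systems of gains.** We describe tame games by their incentives, in the manner of the gadgets of [3]. Take a countably infinite set of *agents*, each owned by one of three players and each choosing between $0$ and $1$. Some agents of player 3 are *observers*. Each agent $v$ has a *gain*, a non-zero formal sum

$$g_v=\sum_{S\ni v}b_{v,S}\prod_{v'\in S\setminus\{v\}}v'\qquad\text{with}\qquad\sum_S|b_{v,S}|<\infty,$$

where $S$ ranges over sets of agents with distinct owners. We call $S$ a *scene* if $b_{v,S}\ne0$ for some $v\in S$, and we require each observer to lie in only finitely many scenes.

Given an assessment, we also write $v$ for the probability that $v$ plays $1$, so that gains become numbers. The *advantage* of $v$ is its owner's expected payoff at $v$ from playing $1$, minus that from playing $0$.

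**Lemma 14.** *For such a system there are numbers $\pi_S>0$ and a tame game, whose information sets are the agents, with the following properties in every consistent assessment.*

1. *If $v$ is not an observer, its advantage is a positive multiple of $g_v$.*
2. *An observer $v$ has one node for each scene $S\ni v$. The moves leading to that node are chance moves of total probability $\pi_S$, and the move $1$ of each other member of $S$. The advantage of $v$ is a positive multiple of $\sum_{S\ni v}b_{v,S}\,\mu_v(S)/\pi_S$. If $v$ is reached with positive probability, this is a positive multiple of $g_v$.*

*Proof.* Choose $\lambda_v>0$ so small that the numbers $\beta_S=\sum_{v\in S}\lambda_v|b_{v,S}|$ have finite sum. Enumerate the scenes as $S_1,S_2,\dots$ and put $r_n=\sum_{l\ge n}\beta_{S_l}$. Since $\beta_{S_n}/\sqrt{r_n}\le2(\sqrt{r_n}-\sqrt{r_{n+1}})$, there is a probability distribution $\pi$ with $\pi_{S_n}$ proportional to $\beta_{S_n}/\sqrt{r_n}$. Then $\beta_{S_n}/\pi_{S_n}\to0$.

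Enumerate the agents as $v_1,v_2,\dots$ so that each observer follows the other members of its scenes. This is possible because there are finitely many of these and none is an observer. Chance draws a scene $S$ from $\pi$, and does so gradually. Stage $n$ of the game runs as follows.

- Chance determines whether $v_n\in S$. If not, the stage is over.
- Agent $v_n$ moves, unless it is an observer and somebody has already played $0$.
- Chance determines whether $v_n$ is the last member of $S$. If so, the game ends.

Chance uses the conditional probabilities given its earlier moves, and branches of probability zero are deleted. The nodes at which $v_n$ moves form one information set, which is finite because they have depth at most $3n$. Members of a scene have distinct owners, so each player moves at most once.

If the game ends with scene $S$ and all members of $S$ have played $1$, the owner of $v\in S$ receives $\lambda_vb_{v,S}/\pi_S$. All other payoffs are zero, including those on infinite paths. For each $\delta>0$, only finitely many leaves carry a payoff of absolute value above $\delta$. So payoffs are bounded and continuous, and the game is tame.

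Information sets are finite, so a consistent belief is Bayesian wherever the information set has positive probability. A non-observer $v$ is reached with probability $\Pi_v=\sum_{S\ni v}\pi_S>0$ under every profile. Playing $0$ pays nothing, and playing $1$ pays $\lambda_vg_v/\Pi_v$. This proves (1).

An observer is the last member of each of its scenes, so the scene is determined by the time it moves. This gives the nodes and the advantage in (2). If the observer is reached with positive probability, then $\mu_v(S)/\pi_S$ is proportional to $\prod_{v'\in S\setminus\{v\}}v'$, which gives the last claim. ∎

In these games, sequential rationality says precisely that $v=1$ when its advantage is positive and $v=0$ when its advantage is negative.

**A game for each countable group.** Let $G$ be a non-trivial countable ordered group, with set of positive elements $G^+$. It need not embed in $\mathbb R$, but it can be imitated by rates of convergence.

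**Lemma 15.** *There are numbers $\theta_k(a)>0$ and $C_{ab}\ge1$, for $k\ge0$ and $a,b\in G^+$, such that*

$$\theta_0(a)=\tfrac12,\qquad\tfrac12\theta_k(a)\le\theta_{k+1}(a)\le\theta_k(a),\qquad\lim_k\theta_k(a)=0,\qquad C_{ab}^{-1}\le\frac{\theta_k(a)\,\theta_k(b)}{\theta_k(a+b)}\le C_{ab}.$$

*Proof.* Enumerate $G^+$. Apply Lemma 6 to the first $n$ elements, scale so that their values lie in $(0,1]$, and give all other elements the value $1$. Call the resulting map $\varphi_n:G^+\to(0,1]$. Let $\psi_1,\psi_2,\dots$ list these maps in order, with $\varphi_n$ repeated $\lceil1/\min\varphi_n\rceil$ times, and put

$$\theta_k(a)=2^{-1-\psi_1(a)-\dots-\psi_k(a)}.$$

The first two properties are clear. Each block of repetitions at least halves $\theta_k(a)$, which gives the third. For fixed $a$ and $b$ we have $\psi_l(a)+\psi_l(b)=\psi_l(a+b)$ for all large $l$, so the quotient in the fourth is eventually constant. ∎

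Choose $\eta_{ab}>0$ with finite sum, and abbreviate $f_a=\sum_{k\ge1}(\theta_{k-1}(a)-\theta_k(a))\,s_k$. Let $T_G$ be the tame game obtained from the following system, where $a,b\in G^+$ and $k\ge1$.

| Owner | Agent | Gain |
|---|---|---|
| 1 | $x$ | $\sum_{a,b}\eta_{ab}(A_{ab}+B_{ab})-\sum_k2^{-k}s_k$ |
| 1 | $y_a$ | $1-2Y_a+2F_a$ |
| 2 | $z_a$ | $1-2Z_a$ |
| 2 | $s_k$ | $x-2^{-k}$ |
| 3 | $Y_a$ | $y_a-f_a$ |
| 3 | $Z_a$ | $z_a-f_a$ |
| 3 | $F_a$ (observer) | $x-4y_a$ |
| 3 | $A_{ab}$ (observer) | $y_az_b-5C_{ab}\,y_{a+b}$ |
| 3 | $B_{ab}$ (observer) | $y_{a+b}-5C_{ab}\,y_az_b$ |

We name an observer's nodes after the other members of their scenes. Thus $F_a$ has the nodes $\{x\}$ and $\{y_a\}$. Each of $A_{ab}$ and $B_{ab}$ has the nodes $\{y_a,z_b\}$, $\{y_{a+b}\}$ and $\{x\}$, the last one coming from the gain of $x$.

The observers $A_{ab}$ and $B_{ab}$ raise an alarm unless $y_az_b$ and $y_{a+b}$ are of comparable size, and any alarm makes $x$ positive. A positive $x$, however, drives $y_a$ and $z_a$ to values at which there is no alarm. The only way out is for all these probabilities to vanish while remaining comparable.

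**Theorem 16.** *The tame game $T_G$ has a sequential equilibrium. If $\mathcal G_{T_G}^\Gamma$ has an equilibrium, then $G$ embeds in $\Gamma$.*

*Proof.* For the first claim, take orders in the lexicographic product $\mathbb Z\times G$. Give move $1$ the weight $\epsilon^{(1,0)}$ at $x$, and the weight $\epsilon^{(0,a)}$ at $y_a$ and $z_a$. Give move $0$ the weight $1$ at these agents. Elsewhere, lift the pure choices $Y_a=Z_a=1$ and $s_k=F_a=A_{ab}=B_{ab}=0$. The resulting assessment is consistent by Lemma 10.

The gains of $x$, $Y_a$ and $Z_a$ are zero, and those of $y_a$, $z_a$ and $s_k$ are negative. The observer $F_a$ is certain of the node $\{y_a\}$, so its advantage is negative. The beliefs of $A_{ab}$ and $B_{ab}$ vanish at $\{x\}$ and are proportional to $\pi$ on the other two nodes, so their advantages have the sign of $1-5C_{ab}<0$. The assessment is therefore a sequential equilibrium.

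For the second claim, let $\omega$ be an equilibrium of $\mathcal G_{T_G}^\Gamma$. By Theorem 12 its assessment is a sequential equilibrium, which we analyse in four steps. Note that $0\le f_a\le\frac12$.

*Step 1: $z_a=f_a$ and $y_a\ge f_a$, with $y_a=f_a$ whenever $F_a=0$.* If $z_a>f_a$, then $Z_a=1$ and so $z_a=0$, which is absurd. If $z_a<f_a$, then $Z_a=0$ and so $z_a=1$, which is also absurd. The second argument applies to $y_a$ as well, and so does the first when $F_a=0$.

*Step 2: $x=0$.* Otherwise choose $k\ge0$ with $2^{-k-1}<x\le2^{-k}$. Then $s_l=1$ for $l>k$ and $s_l=0$ for $l<k$. By Lemma 15,

$$x/2\ \le\ \theta_k(a)\ \le\ f_a\ \le\ 2\theta_k(a)\qquad\text{for all }a.$$

As $x>0$, every observer is reached with positive probability, so its advantage has the sign of its gain. Since $y_a\ge x/2$, the gain of $F_a$ is negative. Hence $F_a=0$ and $y_a=z_a=f_a$. It follows that

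$$\frac1{2C_{ab}}\le\frac{y_az_b}{y_{a+b}}\le4C_{ab},$$

and so $A_{ab}=B_{ab}=0$ for all $a,b$. The gain of $x$ is now negative, contradicting $x>0$.

*Step 3: $y_a=z_a=0$, and no observer has positive advantage.* From $x=0$ we get $s_k=0$ for all $k$, so $z_a=f_a=0$. If $y_a>0$, then $F_a$ is reached with positive probability and has negative gain. Then $F_a=0$, and Step 1 gives $y_a=0$, a contradiction.

Since $y_a=0$, its gain is not positive, which forces $F_a<1$. Since $x=0$, its gain is not positive, which forces $A_{ab}=B_{ab}=0$. An observer with positive advantage would play $1$ with certainty, so there is none.

*Step 4: the orders give an embedding.* Let $e(v)\in\Gamma$ be the order of the weight of move $1$ at $v$. By Lemma 14, an observer's nodes $\{x\}$, $\{y_a\}$ and $\{y_a,z_b\}$ have orders $e(x)$, $e(y_a)$ and $e(y_a)+e(z_b)$. The support of its belief is its set of nodes of least order.

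If $e(x)<e(y_a)$, then $F_a$ is certain of $\{x\}$ and has positive advantage. So $e(y_a)\le e(x)$ for all $a$.

If $e(y_a)+e(z_b)<e(y_{a+b})$, then $A_{ab}$ is certain of $\{y_a,z_b\}$ and has positive advantage. If $e(y_a)+e(z_b)>e(y_{a+b})$, then $B_{ab}$ gives positive probability to $\{y_{a+b}\}$ and none to $\{y_a,z_b\}$, so it has positive advantage. Step 3 excludes both cases, and therefore

$$e(y_a)+e(z_b)=e(y_{a+b})\qquad\text{for all }a,b\in G^+.$$

It follows that $e(z_{b+b'})=e(y_{a+b+b'})-e(y_a)=e(z_b)+e(z_{b'})$. Also $e(z_b)>0$, because $z_b=0$. Hence $b-b'\mapsto e(z_b)-e(z_{b'})$ is a well-defined homomorphism $G\to\Gamma$ taking positive elements to positive elements, that is, an embedding. ∎

**The classification.** Together, Theorems 12 and 16 determine which groups can be used.

**Theorem 17.** *For a non-trivial ordered abelian group $\Gamma$, the following are equivalent.*

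1. *Every countable ordered abelian group embeds in $\Gamma$.*
2. *For every game $T$ with perfect recall, the assessments of the equilibria of $\mathcal G_T^\Gamma$ are exactly the sequential equilibria of $T$.*
3. *For every tame game $T$ with a sequential equilibrium, $\mathcal G_T^\Gamma$ has at least one equilibrium.*

*Proof.* Theorem 12 shows that (1) implies (2), which clearly implies (3). Theorem 16 shows that (3) implies (1). ∎

**Corollary 18.** *No countable group and no subgroup of $\mathbb R$ satisfies these conditions. Moreover, there is a tame game which has sequential equilibria, none of which is the limit as $t\to0$ of full-support profiles, with their Bayesian beliefs, satisfying $\sigma_i^t(m)\sim c_{im}\,t^{e_{im}}$ for real numbers $c_{im}>0$ and $e_{im}\ge0$.*

*Proof.* For irrational $\alpha$, the images of $1$ and $\alpha$ under an embedding of $\mathbb Z+\mathbb Z\alpha$ determine the Dedekind cut of $\alpha$. So a universal group is uncountable.

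The lexicographic product $G=\mathbb Z\times\mathbb Z$ is not Archimedean, so it does not embed in $\mathbb R$. The game $T_G$ has finite information sets and finite sets of moves, so a limit of the stated kind is the assessment of the weighted profile $c_{im}\epsilon^{e_{im}}$ over $\mathbb R$. By Theorems 12 and 16, it is not a sequential equilibrium. ∎

The obstruction is not specific to monomials. Suppose that a full-support profile takes values in an ordered field extending $\mathbb R$, as in [11], and that the standard parts of the profile and its Bayesian beliefs form a sequential equilibrium of $T_G$. Step 4 applies unchanged with the natural valuation of the field in place of $\operatorname{ord}$. So $G$ embeds in the value group of the field.

Finally, Theorem 16 needs all three players.

**Proposition 19.** *If $T$ has perfect recall and at most two players, the assessments of the equilibria of $\mathcal G_T^{\mathbb Q}$ are exactly the sequential equilibria of $T$.*

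*Proof.* By Theorem 12, it suffices to turn an admissible $\omega$ over $\Lambda$ into one over $\mathbb Q$ with the same assessment. For a record $s$, let $o(s)\in\Lambda$ be the sum of the orders of its moves. These elements form a countable chain containing $0$, so they admit a strictly increasing map $\psi$ to $\mathbb Q$ with $\psi(0)=0$. If the owner of $i$ has record $s$ there, keep the coefficient of $\omega_i(m)$ and replace its order by

$$\psi\big(o(s\cdot(i,m))\big)-\psi\big(o(s)\big).$$

The new order has the same sign as the old one, so standard parts do not change.

For $h\in i$, let $s_h$ be the other player's record at $h$, taken to be empty if there is no other player. Up to constants depending only on $i$, the order of $h$ was $o(s_h)$ and is now $\psi(o(s_h))$. The nodes of least order and their coefficients are unchanged, and so is the belief. ∎

## 7 Concluding remarks and future work

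We have extended the translation of [2] to countable trees, chance and two equilibrium refinements, without changing the definition of open games with agency. The selection function is still a Nash product of $\operatorname{argmax}$, and the solution concept is chosen by a reparametrisation. For sequential equilibria under perfect recall, the limits in the definition of consistency are replaced by multiplication along the wires of the arena. Theorem 17 identifies the groups of orders for which this loses nothing.

Several questions remain. Our payoffs are bounded and our sets of moves countable, and it would be interesting to find arenas for the solution concepts of [9, 15]. Perfect and proper equilibria depend on more than the leading terms of expected payoffs, so they call for richer rewards than ours. Lastly, Proposition 13 makes selection functions local to information sets, but cloning is still applied to the tree as a whole. A calculus in which information sets are joined one at a time would make this step compositional too.
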